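\documentclass[twocolumn]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}

\title{Pareto Generators: An Elementary Proof of the Tail Index Theorem\\
and Its Correct Form in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Pareto GAN produces heavy-tailed samples by passing generalized Pareto noise through a piecewise linear network.
The design rests on a theorem of Huster et al., which says that an output that is unbounded above has the same tail index as the noise.
Their proof treats scalar noise and relies on a moment characterization from extreme value theory.
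We replace it with a computation of a few lines that cites no result and gives more: above a finite threshold, the excess distribution is exactly generalized Pareto.
We then consider noise with several independent coordinates, for which the statement turns out to be false.
A short, self-contained argument shows that noise of index $\xi$ gives an output of index $\xi/k$, where $k$ is the least number of coordinates that must be large for the output to be large.
\end{abstract}

\section{INTRODUCTION}

Insurance claims, river levels and network loads all produce occasional values far beyond their usual range.
A generative model for such data has to assign sensible probabilities to events larger than any it saw in training.
The Pareto GAN of \citet{huster21} approaches this by giving the input noise the tail that the output should have.
Its main guarantee, Theorem~2 of that paper, states that a piecewise linear network preserves the tail index of generalized Pareto noise whenever the output is unbounded above.
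We refer to this as the \emph{tail index theorem}.

How much extreme value theory does the theorem need?
For scalar noise, the setting of the original proof, it needs none.
A generalized Pareto variable conditioned to exceed a threshold is a shifted and rescaled copy of itself, and far from the origin the network only shifts and rescales.
In section~\ref{sec:scalar} we combine these two facts into an exact formula for the excess distribution, which proves the theorem.

In practice, a generator receives a whole vector of noise.
Does the guarantee survive?
It does not, because a network can keep its output small until several inputs are large \emph{together}.
In section~\ref{sec:vector} we find the tail index of every piecewise linear generator with independent generalized Pareto inputs, again by conditioning on a threshold.
This tells us exactly which networks preserve the index.

\section{PRELIMINARIES}

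\subsection{Excess distributions and the tail index}

\begin{definition}
For $\xi,\sigma>0$, the generalized Pareto distribution (GPD) has survival function
\begin{equation}
S(x;\xi,\sigma)=(1+\xi x/\sigma)^{-1/\xi},\qquad x\ge0.
\end{equation}
\end{definition}

Dividing two values of $S$ gives the classical \emph{threshold stability} identity
\begin{equation}\label{eq:stable}
\frac{S(s+x;\xi,1)}{S(s;\xi,1)}=S(x;\xi,1+\xi s),\qquad s,x\ge0.
\end{equation}

\begin{definition}\label{def:index}
Let $X$ be unbounded above, and let $F_u(x)=P(X-u\le x\mid X>u)$ be its conditional excess distribution.
We say that $X$ has \emph{tail index} $\eta>0$ if, for some positive function $\sigma$,
\begin{equation}
\lim_{u\to\infty}\ \sup_{x\ge0}\,\bigl|1-F_u(x)-S(x;\eta,\sigma(u))\bigr|=0.
\end{equation}
\end{definition}

This is the standard meaning of ``$F_u$ converges to a GPD'' \citep{balkema74,pickands75}, and it is how the tail index theorem must be read.
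The scale has to move with $u$: by \eqref{eq:stable}, even a GPD variable has $F_u(x)\to0$ for each fixed $x$.
A variable has at most one tail index, as we recall in appendix~\ref{app:unique}.

\subsection{Pareto generators}

\begin{definition}\label{def:pwl}
A continuous function $f:\R^n\to\R$ is \emph{piecewise linear} (PWL) if $\R^n$ is a union of finitely many closed convex polyhedra $R_j$, with $f(z)=a_j\cdot z+b_j$ on $R_j$.
\end{definition}

Each output coordinate of a ReLU network is PWL \citep{arora18}.

\begin{definition}\label{def:gen}
Let $\xi>0$ and $Z_i=(U_i^{-\xi}-1)/\xi$, where $U_1,\dots,U_n$ are independent and uniform on $(0,1)$.
Thus $Z_i\ge0$ and $P(Z_i>x)=S(x;\xi,1)$.
A \emph{Pareto generator} is a variable $X=f(Z)$ with $f$ PWL and $Z=(Z_1,\dots,Z_n)$.
\end{definition}

Taking $\xi>0$ loses nothing.
For $\xi<0$ the noise is bounded, so the output is bounded too and the tail index theorem is vacuous.

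\section{RELATED WORK}

\citet{huster21} begin their proof by observing that a PWL function of one variable is eventually affine.
They then introduce asymptotic moments and argue that finiteness of these moments is unaffected by changes on a bounded region, by affine maps and by mixing.
They conclude with Theorem~8(a) of \citet{balkema74}.
We keep their first observation and replace all the later steps with \eqref{eq:stable}.

Later work has studied vector noise through multivariate regular variation.
\citet{lafon23} follow the limit measure of the noise through a ReLU network layer by layer, and \citet{girard24} bound how well such generators approximate extremal dependence.
Transporting the limit measure identifies the tail index of an output only when the result is nonzero on its upper tail, which is the case $k=1$ below.

The principle that an event requiring $k$ large independent coordinates has $k$ times the tail exponent is well known.
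It belongs to the theory of hidden regular variation \citep{resnick02,lindskog14}, where the minimum of independent Pareto variables is a standard example.
The closest result to our Theorem~\ref{thm:vector} that we know of is due to \citet{das22}, who determine the exponent for nonnegative linear maps.
Theorem~\ref{thm:vector} applies the same principle to networks.
It could also be derived from Proposition~\ref{prop:slope} and the convergence theory of \citet{lindskog14}, but threshold stability lets us avoid that theory.

The function $h$ in Proposition~\ref{prop:slope} is the analogue of the recession function in convex analysis, and its construction is borrowed from there \citep{rockafellar70}.
The behavior of ReLU networks along rays was also used by \citet{hein19}.

\section{THE TAILS OF PARETO GENERATORS}

\subsection{Generators with scalar noise}\label{sec:scalar}

We first prove the tail index theorem, with an equality in place of its limit.

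\begin{theorem}\label{thm:scalar}
Let $X=f(Z)$ be a Pareto generator with $n=1$.
If $X$ is unbounded above, then there are $w>0$ and $b\in\R$ such that, for all large $u$ and all $x\ge0$,
\begin{equation}\label{eq:exact}
1-F_u(x)=S\bigl(x;\xi,\,w+\xi(u-b)\bigr).
\end{equation}
In particular, $X$ has tail index $\xi$.
\end{theorem}

\begin{proof}
Choose $c\ge0$ with $f(z)=wz+b$ on $[c,\infty)$, and let $M$ be the maximum of $f$ on $[0,c]$.
Since $Z\ge0$ and $X$ is unbounded above, $w>0$.
For $t\ge M$, therefore, $X>t$ if and only if $Z>(t-b)/w$.
For $u\ge M$, put $s=(u-b)/w\ge c$. By \eqref{eq:stable},
\begin{align*}
1-F_u(x)&=\frac{P(Z>s+x/w)}{P(Z>s)}\\
&=S\bigl(x;\xi,\,w(1+\xi s)\bigr).\qedhere
\end{align*}
\end{proof}

To obtain a limit with a constant scale, measure the excess in units of $u$: equation \eqref{eq:exact} gives $1-F_u(ux)\to S(x;\xi,\xi)$.
The proof also applies verbatim to exponential noise, the limiting case $\xi=0$, with $S(x;0,\sigma)=e^{-x/\sigma}$.

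\subsection{Generators with vector noise}\label{sec:vector}

\citet{huster21} define the noise as a scalar, and their proof treats it as one.
However, they allow networks on $\R^n$ and train with 200-dimensional noise, and the guarantee has since been stated for independent coordinates \citep{lafon23}.
In that generality it fails.

\begin{proposition}\label{prop:min}
For $1\le m\le n$, the Pareto generator $X=\min(Z_1,\dots,Z_m)$ is unbounded above and has tail index $\xi/m$.
\end{proposition}

\begin{proof}
By independence and \eqref{eq:stable}, $1-F_u(x)$ equals $S(x;\xi,1+\xi u)^m=S(x;\xi/m,(1+\xi u)/m)$ for $u\ge0$.
\end{proof}

The values $\xi,\xi/2,\dots,\xi/n$ are in fact the only possibilities.
To tell which one occurs, we look at the slope of $f$ at infinity.
Throughout, $\|\cdot\|$ is the maximum norm.

\begin{proposition}\label{prop:slope}
If $f$ is PWL, then the limit
\begin{equation}
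h(z)=\lim_{t\to\infty}f(tz)/t
\end{equation}
exists and satisfies $h(\lambda z)=\lambda h(z)$ for $\lambda\ge0$.
Moreover, there are constants $B,L$ such that, for all $z,z'$,
\begin{equation}\label{eq:slope}
\begin{split}
|f(z)-h(z)|&\le B,\\
|h(z)-h(z')|&\le L\|z-z'\|.
\end{split}
\end{equation}
\end{proposition}

For a ReLU network, $f(tz)/t$ is the same network with all biases divided by $t$.
So $h$ is the network with its biases removed.

\begin{theorem}\label{thm:vector}
Let $X=f(Z)$ be a Pareto generator that is unbounded above.
Then $h(v)>0$ for some $v\in[0,\infty)^n$.
Let $k\ge1$ be the least number of nonzero coordinates of such a $v$.
There is a constant $C\in(0,\infty)$ with
\begin{equation}\label{eq:power}
P(X>t)\sim C\,t^{-k/\xi}\qquad(t\to\infty),
\end{equation}
and $X$ has tail index $\xi/k$.
\end{theorem}

Both proofs are given in full in appendix~\ref{app:proofs}.
The idea is to count the coordinates of $Z$ above a high level $s$.
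With fewer than $k$ of them, the output is at most a fixed multiple of $s$.
Having more than $k$ is too unlikely to matter.
Finally, by threshold stability, conditioning $k$ chosen coordinates to exceed $s$ amounts to replacing $Z$ by $Z+sY$, for a random vector $Y$ that does not depend on $s$.
The output divided by $s$ then tends to $h(Y)$.
The tail of $X$ is therefore asymptotically proportional to the probability of the conditioning event, $S(s;\xi,1)^k$.

\begin{remark}
An output that is unbounded above has tail index $\xi$ if and only if $h(e_i)>0$ for some standard basis vector $e_i$.
For a ReLU network, this can be checked with $n$ forward passes after setting the biases to zero.
\end{remark}

The loss of the index does not require exact cancellation among the weights.
With $r(y)=\max(y,0)$, consider
\begin{equation*}
f(z)=r(z_1+z_2)-2r(z_1-z_2)-2r(z_2-z_1).
\end{equation*}
Here $h(e_1)=h(e_2)=-1$ and $h(e_1+e_2)=2$.
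These signs persist under small changes of the weights and arbitrary changes of the biases, so the index is $\xi/2$ on an open set of parameters.

\subsection{Generators with a power transform}

\citet{huster21} adjust the index of each output by raising it to a power.
Their Corollary~1 is the case $n=1$ of the following.

\begin{corollary}\label{cor:power}
Let $X$ and $k$ be as in Theorem~\ref{thm:vector}, and let $\beta>0$.
Then $\operatorname{sign}(X)|X|^\beta$ has tail index $\beta\xi/k$.
\end{corollary}

\section{CONCLUSIONS}

For scalar noise, the tail index theorem follows from threshold stability in a few lines and holds exactly above a finite threshold.
For independent vector noise, the same identity shows that the index is divided by an integer determined by the slopes of the network at infinity.
A designer who wants to keep the index of the noise should make sure that each output grows along at least one input axis.

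\onecolumn
\appendix

\section{PROOFS}\label{app:proofs}

This appendix treats vector noise. The proof of Theorem~\ref{thm:scalar} uses nothing from it.

\subsection{Proof of Proposition \ref{prop:slope}}

\begin{proof}
In the notation of Definition~\ref{def:pwl}, let $L=\max_j\|a_j\|_1$ and $B=\max_j|b_j|$.
For $\varepsilon>0$, set $g(z,\varepsilon)=\varepsilon f(z/\varepsilon)$.
The half-space $\varepsilon>0$ is covered by the finitely many convex, relatively closed sets $\{(z,\varepsilon):z\in\varepsilon R_j\}$, and on the $j$th set $g(z,\varepsilon)=a_j\cdot z+b_j\varepsilon$.
Any segment in the half-space can thus be cut into finitely many pieces, each lying in one of these sets.
Adding the increments of $g$ over the pieces gives
\begin{equation}\label{eq:g}
|g(z,\varepsilon)-g(z',\varepsilon')|\le L\|z-z'\|+B|\varepsilon-\varepsilon'|.
\end{equation}
Hence $h(z)=\lim_{\varepsilon\to0}g(z,\varepsilon)$ exists, and its homogeneity is immediate from the definition.
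Since $g(z,1)=f(z)$, both bounds in \eqref{eq:slope} are limits of \eqref{eq:g}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:vector}}

\begin{proof}
If $h\le0$ on $[0,\infty)^n$, then $X\le B$ by \eqref{eq:slope}.
So $k$ is well defined, and $k\ge1$ because $h(0)=0$.

Let $I$ range over the $k$-element subsets of $\{1,\dots,n\}$.
Let $Y^I$ be the vector with coordinates $1+\xi Z_i$ for $i\in I$ and $0$ elsewhere.
A random variable has at most countably many atoms, so we can fix $K>L$ with $P(h(Y^I)=K)=0$ for every $I$.
For $s>B/(K-L)$, let $p=S(s;\xi,1)$, and let $A_I$ be the event that $Z_i>s$ for all $i\in I$.

\emph{Counting large coordinates.}
Suppose that fewer than $k$ coordinates of $Z$ exceed $s$.
Setting the others to zero moves $Z$ by at most $s$, to a point where $h\le0$ by the minimality of $k$.
Then \eqref{eq:slope} gives $X\le Ls+B<Ks$.
So on the event $X>Ks$, at least one $A_I$ occurs.
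Two of them can occur only if $k+1$ coordinates exceed $s$, which has probability at most $\binom{n}{k+1}p^{k+1}$.
Therefore
\begin{equation}\label{eq:count}
P(X>Ks)=p^k\sum_I P(X>Ks\mid A_I)+O(p^{k+1}).
\end{equation}

\emph{Conditioning.}
By \eqref{eq:stable}, the law of $Z_i$ given $Z_i>s$ is the unconditional law of $s+(1+\xi s)Z_i=Z_i+s(1+\xi Z_i)$.
By independence, the law of $Z$ given $A_I$ is then the unconditional law of $Z+sY^I$.
From \eqref{eq:slope} and homogeneity,
\begin{equation*}
\left|\frac{f(Z+sY^I)}{s}-h(Y^I)\right|\le\frac{B+L\|Z\|}{s}\longrightarrow0\qquad(s\to\infty).
\end{equation*}
Since $h(Y^I)\ne K$ almost surely, bounded convergence and \eqref{eq:count} give
\begin{equation}\label{eq:limit}
\frac{P(X>Ks)}{p^k}\longrightarrow q:=\sum_I P\bigl(h(Y^I)>K\bigr).
\end{equation}

\emph{The limit is positive.}
Take $v\ge0$ with $h(v)>0$ and with support $I$ of size $k$.
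After scaling $v$ up, we have $h(v)>K$ and $v_i>1$ for all $i\in I$.
The nonzero coordinates of $Y^I$ have a positive joint density on $(1,\infty)^I$, and $h$ is continuous at $v$.
Hence $q>0$.

Putting $t=Ks$ and $p=(1+\xi t/K)^{-1/\xi}$ in \eqref{eq:limit} proves \eqref{eq:power}, with $C=q(K/\xi)^{k/\xi}$.
Finally, as $u+x\ge u$, equation \eqref{eq:power} gives, uniformly in $x\ge0$,
\begin{equation}\label{eq:ratio}
1-F_u(x)=\frac{P(X>u+x)}{P(X>u)}=(1+o(1))\Bigl(1+\frac xu\Bigr)^{-k/\xi}=(1+o(1))\,S\Bigl(x;\frac{\xi}{k},\frac{\xi u}{k}\Bigr).
\end{equation}
So $X$ has tail index $\xi/k$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:power}}

\begin{proof}
For $t>0$, the transformed variable exceeds $t$ exactly when $X>t^{1/\beta}$.
By \eqref{eq:power}, the probability of this is asymptotic to $Ct^{-k/(\beta\xi)}$.
The computation \eqref{eq:ratio} now applies with $\beta\xi$ in place of $\xi$.
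\end{proof}

\section{UNIQUENESS OF THE TAIL INDEX}\label{app:unique}

This standard fact ensures that a generator of index $\xi/k$ with $k\ge2$ does not also have index $\xi$.
Suppose that Definition~\ref{def:index} holds with both $(\eta,\sigma)$ and $(\eta',\sigma')$, and let $\rho(u)=\sigma'(u)/\sigma(u)$.
Substituting $x=\sigma(u)y$ shows that $S(y;\eta',\rho(u))\to S(y;\eta,1)$ for each $y\ge0$.
The map $\rho\mapsto S(1;\eta',\rho)$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$, so the case $y=1$ forces $\rho(u)$ to converge to some $\rho_0\in(0,\infty)$.
Then $S(y;\eta',\rho_0)=S(y;\eta,1)$ for all $y$, and comparing the decay as $y\to\infty$ gives $\eta=\eta'$.

\end{document}
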